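\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\Ho}{\mathcal{H}_0}

\title{A sharp autocovariance decay exponent for summing the Wiener-Hopf series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subba Rao and Yang solved the Wiener-Hopf equations of a stationary time series by an explicit series in the cross-covariances, assuming that the spectral density is bounded and bounded away from zero. Each term of their series is defined whenever the logarithm of the spectral density is integrable. For such processes we ask whether the decay condition $c(r)=O(\exp(-a|r|^{\gamma}))$ on the autocovariances can replace the lower bound.

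The answer changes at $\gamma=1/2$. If $\gamma\geq 1/2$, any smooth, compactly supported lag window sums the series in mean square, for every target variable. For each $\gamma<1/2$ we construct a process, and a nonzero target in its past, that is uncorrelated with every term of its own series. No summation method can then recover it. For $\gamma=1/1000$ we also show that the autoregressive series of the one-step predictor can defeat every summation method, even when the spectral density has only one zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{wie49}, the causal filtering of a time series has been posed as a system of Wiener-Hopf equations. Let $\{X_t\}$ be a real, centred, weakly stationary process with autocovariances $c(r)$ and spectral density $f(\omega)=\sum_r c(r)e^{ir\omega}$, and let $\Ho$ be the closed span of $\{X_t:t\le 0\}$. For a centred, square integrable target $Y$, write $\widehat Y$ for its projection onto $\Ho$ and put $g_\ell=\cov(Y,X_{-\ell})$. If
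\begin{equation}\label{eq:twosided}
0<\inf_\omega f(\omega)\le\sup_\omega f(\omega)<\infty,
\end{equation}
then
\begin{equation}\label{eq:filter}
\widehat Y=\sum_{j=0}^\infty h_jX_{-j},
\end{equation}
where the coefficients solve $g_\ell=\sum_{j\geq0}h_jc(\ell-j)$ for $\ell\geq0$.

\citet{sy21} use forecasts to extend these equations to negative $\ell$, and then deconvolve. Let $\phi(z)=1-\sum_{j\ge1}\phi_jz^j$ carry the AR$(\infty)$ coefficients, and let $\varepsilon_t$ be the innovations, with variance $\sigma^2$. Under (\ref{eq:twosided}), their Theorem 2.1 expresses $H(z)=\sum_jh_jz^j$ as
\begin{equation}\label{eq:SY}
H(z)=\sigma^{-2}\phi(z)\sum_{\ell=0}^\infty g_\ell\Big(z^\ell-\sum_{s=1}^{\ell}\phi_sz^{\ell-s}\Big).
\end{equation}
In the time domain this reads
\begin{equation}\label{eq:WH}
\widehat Y=\sum_{\ell=0}^\infty g_\ell Z_\ell,\qquad
Z_\ell=\sigma^{-2}\Big(\varepsilon_{-\ell}-\sum_{s=1}^\ell\phi_s\varepsilon_{s-\ell}\Big).
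\end{equation}
We call (\ref{eq:filter}) the filter series and (\ref{eq:WH}) the Wiener-Hopf series.

The other assumption in their paper, used for autoregressive approximation, is $\sum_r|r|^K|c(r)|<\infty$ for some $K>1$. Decay of this kind implies the upper bound in (\ref{eq:twosided}). It does not imply the lower bound, which fails whenever a short memory series is differenced. On the other hand, every term of (\ref{eq:WH}) makes sense as soon as $\log f$ is integrable. This suggests trying to improve the theorem by trading the lower bound for faster decay.

Ordinary convergence is too much to expect. If $X_t=\varepsilon_t-\varepsilon_{t-1}$ and $Y=X_1$, then $h_j=-1$ for all $j$. So the partial sum operators of (\ref{eq:filter}) are not uniformly bounded, and neither are their adjoints, which give the partial sums of (\ref{eq:WH}). The question is whether the series can be summed, for example with a lag window.

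Two lines of earlier work bear on this. The first gives sufficient conditions. \citet{mas60} proved that the autoregressive series of the predictor converges if $f$ is bounded and $1/f$ is integrable, which excludes smooth densities with a zero. Abel summability was studied by \citet{ros62} for weighted Fourier series and by \citet{hkw97} for autoregressive series.

The second line concerns biorthogonal expansions that no method can sum, a failure of what is called hereditary completeness \citep{mar70}. \citet{bbb13} found such expansions among nonharmonic Fourier series; see \citet{sem25} for weighted spaces. \citet{mpr22} built a Hilbert space of analytic functions in which polynomials are dense but Taylor series cannot always be summed. The closest result that we know is that of \citet{ran26}, who showed that a de Branges-Rovnyak space can behave in this way. Remark \ref{rem:dBR} explains the connection. To our knowledge, it was not known whether such a failure is compatible with rapidly decaying autocovariances.

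In this paper we show that it is, and we find the exact stretched exponential decay exponent that rules it out. Throughout, $\log f$ is integrable. Section \ref{sec:pos} shows that if $c(r)=O(e^{-a|r|^{1/2}})$, then smooth lag windows sum both series for every $Y$. This direction is elementary. The main result is in Section \ref{sec:neg}. For each $\gamma<1/2$, there are a process with $c(r)=O(e^{-|r|^\gamma})$ and a nonzero $Y\in\Ho$ such that
\begin{equation}\label{eq:disjoint}
h_jg_j=0\qquad\text{for all }j\ge0.
\end{equation}
By contrast, under (\ref{eq:twosided}) one always has $\sum_jh_jg_j=\Ex\widehat Y^2$. Section \ref{sec:AR} treats one-step prediction. There we give a process, with $\gamma=1/1000$ and a single spectral zero, whose predictor cannot be approximated using the lags with nonzero autoregressive coefficients. The longer proofs are collected in the Appendix.

\section{Summing the Wiener-Hopf series}

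\subsection{Notation and Assumptions}

\begin{assumption}\label{ass}
The process $\{X_t\}$ has a spectral density $f$, and
\begin{itemize}
\item[(i)] $\log f$ is integrable on $[0,2\pi)$;
\item[(ii)] for a given $\gamma>0$, there are $a,C>0$ such that $|c(r)|\le Ce^{-a|r|^\gamma}$ for all $r$.
\end{itemize}
\end{assumption}

Under (i) we have $f=\sigma^2|\psi|^2$ on the unit circle. Here $\psi(z)=\sum_{j\ge0}\psi_jz^j$ is an outer function in the Hardy space $H^2$, $\psi_0=1$ and $\phi=1/\psi$. The variables $\{\varepsilon_{-j}:j\geq0\}$ form an orthogonal basis of $\Ho$.

If $\widehat Y=\sum_{j\geq 0}k_j\varepsilon_{-j}$, we define the \emph{transfer function} of $Y$ to be $H(z)=\phi(z)\sum_jk_jz^j$, and we let $h_j$ be its Taylor coefficients. This is the usual prewhitening solution. The transfer function of $X_{-j}$ is $z^j$. The transfer functions are exactly the power series $H$ with real coefficients for which $\psi H\in H^2$, and
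\[
\Ex\widehat Y^2=\|H\|_f^2:=\frac1{2\pi}\int_0^{2\pi}|H(e^{i\omega})|^2f(\omega)\,d\omega .
\]
From the definition of $Z_\ell$,
\begin{equation}\label{eq:biorth}
h_\ell=\cov(Y,Z_\ell),\qquad \cov(X_{-j},Z_\ell)=\mathbf 1\{j=\ell\}.
\end{equation}
Thus $h_\ell$ depends continuously on $Y$. In particular, if finite filters of $\{X_{-j}\}$ converge to $\widehat Y$, their coefficients converge to the $h_j$. So no other coefficients could be used in (\ref{eq:filter}).

For a power series $Q$, let $\lag(Q)$ be the set of indices of its nonzero coefficients. For $S\subset\{0,1,\ldots\}$, let $\mathcal M(S)$ be the closed span of $\{X_{-j}:j\in S\}$.

\subsection{Summability when $\gamma\geq1/2$}\label{sec:pos}

\begin{theorem}\label{thm:pos}
Suppose that Assumption \ref{ass} holds with $\gamma\ge1/2$. Let $w:\mathbb R\to\mathbb R$ be infinitely differentiable and compactly supported, with $w(0)=1$. Then for every target $Y$, as $n\to\infty$,
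\[
\sum_{\ell=0}^\infty w(\ell/n)g_\ell Z_\ell\to\widehat Y
\qquad\text{and}\qquad
\sum_{j=0}^\infty w(j/n)h_jX_{-j}\to\widehat Y
\]
in mean square.
\end{theorem}
\noindent PROOF. See Appendix \ref{app}. \hfill$\Box$

\vspace{1em}

The reason is that, at this rate of decay, a zero of infinite order would make $\log f$ non-integrable. The same exponent is familiar from uniqueness theorems for analytic functions in the disc \citep{car52}. Zeros of finite order are handled by summation by parts.

\subsection{Failure of every summation method when $\gamma<1/2$}\label{sec:neg}

We first reduce (\ref{eq:disjoint}) to a statement about approximation.

\begin{lemma}\label{lem:reduce}
Suppose that Assumption \ref{ass}(i) holds. Let $Z\in\Ho$ have transfer function $u$ with $\lag(u)\subset S$, and suppose that $Z\notin\mathcal M(S)$. Then the residual $Y$ from projecting $Z$ onto $\mathcal M(S)$ is a nonzero element of $\Ho$ that satisfies (\ref{eq:disjoint}).
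\end{lemma}
\noindent PROOF. Since $Y\perp\mathcal M(S)$, we have $g_j=0$ for $j\in S$. For $j\notin S$, (\ref{eq:biorth}) shows that $Z_j$ is orthogonal to both $Z$ and $\mathcal M(S)$. Hence $h_j=0$. \hfill$\Box$

\begin{theorem}\label{thm:neg}
For every $0<\gamma<1/2$, there are a stationary Gaussian process satisfying Assumption \ref{ass} with exponent $\gamma$, and a nonzero $Y\in\Ho$, such that $h_jg_j=0$ for all $j\geq0$. Consequently $\widehat Y=Y$, but
\begin{equation}\label{eq:worse}
\Ex(Y-W)^2=\Ex Y^2+\Ex W^2
\end{equation}
for every $W$ in the closed span of the terms $\{g_\ell Z_\ell\}$ and $\{h_jX_{-j}\}$.
\end{theorem}
\noindent PROOF. See Appendix \ref{app}. \hfill$\Box$

\vspace{1em}

The optimal filter in Theorem \ref{thm:neg} has zero error. Yet by (\ref{eq:worse}), no truncation, reordering or reweighting of either series does better than predicting $Y$ by zero. This is so even if the weights depend on $f$ and $Y$. The process satisfies the decay assumption of \citet{sy21} for every $K$.

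The construction takes $S$ to be a union of blocks separated by long gaps. The gaps allow each section of a polynomial with lags in $S$ to be computed almost locally in frequency. The density is not too small on a sequence of finer and finer combs, and a section is controlled by its values on the corresponding comb. This gives a bound on the sections of every element of $\mathcal M(S)$. We then build an infinite product $u$ that breaks the bound. Each factor is large only on a small set, and the next factor cancels it where that set meets the comb. The devices are familiar from Ostrowski's theory of gap series and from null series along subsequences \citep{ko20}. The work lies in making them efficient enough to reach every $\gamma<1/2$.

\begin{remark}[Relationship to de Branges-Rovnyak spaces]\label{rem:dBR}
For the process in Theorem \ref{thm:neg}, put $\alpha=\psi/(2\sup|\psi|)$, and let $b$ be outer with $|b|^2=1-|\alpha|^2$ on the circle. Write $T_{\bar\alpha}$ and $T_{\bar b}$ for the Toeplitz operators on $H^2$. The space $\mathcal H(b)$ consists of the $G\in H^2$ for which $T_{\bar b}G=T_{\bar\alpha}G^+$ with $G^+\in H^2$, and its squared norm is $\|G\|^2+\|G^+\|^2$ \citep[Chapter IV]{sar94}. Since $1/b$ is bounded, $T_{\bar\alpha}$ is an isomorphism of $H^2$ onto $\mathcal H(b)$.

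Now $\sum_\ell g_\ell z^\ell=\sigma^2T_{\bar\psi}(\sum_jk_jz^j)$. So $Y\mapsto\sum_\ell g_\ell z^\ell$ is an isomorphism of the complexification of $\Ho$ onto $\mathcal H(b)$, and it takes $Z_\ell$ to $z^\ell$. Theorem \ref{thm:neg} therefore yields a function in $\mathcal H(b)$ outside the closed span of its Taylor sections. This is the phenomenon found by \citet{ran26}. Here it occurs with $b$ infinitely differentiable on the closed disc, and with the Fourier coefficients of $|b|^2$ of order $e^{-|r|^\gamma}$ for any prescribed $\gamma<1/2$.
\end{remark}

\section{The autoregressive series}\label{sec:AR}

The target in Theorem \ref{thm:neg} is built together with the process. We now fix $Y=X_1$. Then $h_j=\phi_{j+1}$, and the filter series is the AR$(\infty)$ series. There is less freedom here, because the power series whose gaps we use must be $\phi$, which determines $f$ up to a constant.

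\begin{theorem}\label{thm:AR}
For every $\Lambda>1$, there is a stationary Gaussian process satisfying Assumption \ref{ass} with $\gamma=1/1000$ and having the following properties. Its innovation variance is $\sigma^2=1$, its spectral density vanishes in $[-\pi,\pi]$ only at $\omega=0$, and
\[
\Ex\Big(X_0-\sum_{j\ge1}a_jX_{-j}\Big)^2\ge\Lambda
\]
for every finitely supported sequence $\{a_j\}$ such that $a_j=0$ whenever $\phi_j=0$.
\end{theorem}
\noindent PROOF. See Appendix \ref{app}. \hfill$\Box$

\vspace{1em}

Thus the one-step predictor lies outside the closed span of the terms of its autoregressive series. By Lemma \ref{lem:reduce}, the same process also has a nonzero target in $\Ho$ satisfying (\ref{eq:disjoint}).

\begin{remark}[Relationship to missing observations]
\citet{bon02} showed that deleting finitely many past values leaves the prediction error unchanged exactly when their autoregressive coefficients vanish; see also \citet{kpi07}. Theorem \ref{thm:AR} shows that deleting all such values at once can multiply the error by an arbitrarily large factor.
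\end{remark}

\begin{remark}[What is not settled]
Theorems \ref{thm:pos} and \ref{thm:neg} determine the critical power $\gamma$. They do not cover finer rates such as $\exp(-|r|^{1/2}/\log|r|)$. The exponent in Theorem \ref{thm:AR} has not been optimized. For the particular target $X_1$, we prove only that the critical exponent lies in $[1/1000,1/2]$.
\end{remark}

\appendix
\section{Proofs}\label{app}

A function of $z$ is evaluated at the frequency $\omega$ by putting $z=e^{i\omega}$. Sets of frequencies are $2\pi$-periodic, and $|G|$ is the measure of one period of $G$ divided by $2\pi$. We write $\|Q\|_G$ for the $L_2$ norm on $G$ with respect to this measure, and $\|Q\|$ when $G=\mathbb R$.

\subsection{The case $\gamma\ge1/2$}

\noindent\textbf{PROOF of Theorem \ref{thm:pos}}\hspace{0.3em}
Put $B=4/a^2$. Since $|r|^ke^{-a\sqrt{|r|}/2}\le B^k(2k)!$, we have $\sup|f^{(k)}|\le C_1B^k(2k)!$ for all $k$. Suppose that $f$ and all its derivatives vanish at $\omega_0$. Taylor's formula and $(2k)!/k!\le(2k)^k$ give
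\[
f(\omega_0+t)\le C_1(2Bk|t|)^k\qquad (k\geq 1).
\]
For small $|t|$, the choice $k=\lfloor(2eB|t|)^{-1}\rfloor$ gives $\log f(\omega_0+t)\le C_2-(2eB|t|)^{-1}$. This contradicts Assumption \ref{ass}(i). Hence $f$ has finitely many zeros in a period, each of finite even order. So there is a polynomial $p$, with all its zeros on the unit circle, such that $f/|p|^2$ is bounded above and away from zero.

Let $W_n$ multiply the $j$th coefficient of a power series by $w(j/n)$. We claim that $\|pW_nH\|\le C\|pH\|$ for all polynomials $H$ and all $n\geq1$. This is clear if $p$ is constant. Otherwise put $F=pH$. By partial fractions, $H$ is a fixed linear combination of power series $F/(1-\zeta z)^k$, where $|\zeta|=1$ and $(1-\zeta z)^k$ divides $p$. Since $W_n$ commutes with rotations, it is enough to prove
\begin{equation}\label{eq:leib}
\big\|(1-z)^kW_n\big[F/(1-z)^k\big]\big\|\le C\|F\|.
\end{equation}

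Let $x_j$ be the coefficients of $F/(1-z)^k$, with $x_j=0$ for $j<0$. Put $w_j=w(j/n)$ and let $\nabla$ be the backward difference. Then
\[
\nabla^k(wx)_j=\sum_{i=0}^k\binom ki(\nabla^iw)_j(\nabla^{k-i}x)_{j-i}.
\]
The sequence $\nabla^iw$ is $O(n^{-i})$ and vanishes for $j>C_3n$. The sequence $\nabla^{k-i}x$ is the $i$-fold partial sum of the coefficients of $F$, so its $\ell_2$ norm on $[0,C_3n]$ is at most $(C_3n+1)^i\|F\|$. This proves (\ref{eq:leib}).

It follows that the finite rank operators $Y\mapsto\sum_jw(j/n)\cov(Y,Z_j)X_{-j}$ are uniformly bounded on $\Ho$. So are their adjoints $Y\mapsto\sum_\ell w(\ell/n)\cov(Y,X_{-\ell})Z_\ell$. By (\ref{eq:biorth}), the former converge to the identity on each $X_{-j}$, and the latter do so on each $Z_\ell$. Both families have dense span, since $Z_0,\ldots,Z_\ell$ span the same space as $\varepsilon_0,\ldots,\varepsilon_{-\ell}$. Applying the operators to $\widehat Y$ proves the theorem. \hfill$\Box$

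\subsection{The case $\gamma<1/2$}

For integers $T\ge2$ and $M\geq1$, put
\[
J_{T,M}(\omega)=\Big(\frac{\sin(T\omega/2)}{T\sin(\omega/2)}\Big)^{2M}.
\]
This trigonometric polynomial has degree less than $MT$. Its coefficients are non-negative and sum to one, and
\begin{equation}\label{eq:J}
0\le J_{T,M}(\omega)\le\min\{1,(\pi/(T|\omega|))^{2M}\}\qquad(|\omega|\le\pi).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $Q$ be a polynomial with no lags in $(MT,3MT)$, and let $\widetilde Q$ be its part with lags at most $MT$. Let $G$ be a closed set of frequencies, and let $G'$ be its closed $(2\pi/T)$-neighbourhood. Then
\[
\|\widetilde Q\|_G\le(1+e^{-M})\|Q\|_{G'}+e^{-M}\|Q\|.
\]
\end{lemma}
\noindent PROOF. Let $\kappa(\omega)=J_{T,M}(\omega)\sum_{|j|\le2MT}e^{ij\omega}$. Its coefficients lie in $[0,1]$. They equal one for $|j|\le MT$ and zero for $|j|\ge3MT$, so $\widetilde Q=\kappa*Q$. Split $\kappa=\kappa_0+\kappa_1$, where $\kappa_0$ is the restriction to $|\omega|\le2\pi/T$. By (\ref{eq:J}),
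\[
\frac1{2\pi}\int_{-\pi}^\pi|\kappa_1|\,d\omega\le\int_{2\pi/T}^\infty\Big(\frac{\pi}{T\omega}\Big)^{2M}\frac{d\omega}{\omega}\le e^{-M}.
\]
Hence $\|\kappa_1*Q\|\le e^{-M}\|Q\|$, and the Fourier coefficients of $\kappa_0$ are bounded by $1+e^{-M}$. On $G$ we have $\kappa_0*Q=\kappa_0*(Q\mathbf 1_{G'})$, so Parseval's identity finishes the proof. \hfill$\Box$

\vspace{1em}

The next lemma is a periodic case of the Logvinenko-Sereda inequality, with constants of the kind obtained by \citet{kov01}. We include a direct proof.

\begin{lemma}\label{lem:comb}
Let $n\ge1$ be an integer, let $\lambda\ge2$, and let $G$ be the set of frequencies within $2\pi/(n\lambda)$ of $(2\pi/n)\mathbb Z$. Every polynomial $Q$ of degree at most $N$ satisfies
\[
\|Q\|\le(6\lambda)^{N/n+1}\|Q\|_G .
\]
\end{lemma}
\noindent PROOF. The function $q(\theta)=n^{-1}\sum_{l=0}^{n-1}|Q(e^{i(\theta+2\pi l)/n})|^2$ is a non-negative trigonometric polynomial of degree at most $m=\lfloor N/n\rfloor$, with mean $\|Q\|^2$. Put $h=2\pi/(\lambda(2m+1))$. Interpolate $e^{im\theta}q(\theta)$, as a polynomial in $e^{i\theta}$, at the points $\theta=t+jh$, $0\le j\le2m$. On the circle, the $j$th Lagrange polynomial is bounded by
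\[
\frac{(\pi/h)^{2m}}{j!(2m-j)!}\le\frac{(2\pi/h)^{2m}}{(2m)!}\le\lambda^{2m}e^{2m+1}.
\]
So $\max q\le\lambda^{2m}e^{2m+1}\sum_jq(t+jh)$. Averaging over $t\in[0,h]$ gives
\[
\|Q\|^2\le(2m+1)(e\lambda)^{2m+1}\frac1{2\pi}\int_0^{2\pi/\lambda}q(\theta)\,d\theta\le(6\lambda)^{2m+1}\|Q\|_G^2 ,
\]
which implies the result. \hfill$\Box$

\begin{lemma}\label{lem:factor}
There is an absolute integer $L\ge10$ with the following property. Let $T\geq2$ and $M\geq1$ be integers, and put $\delta=2\pi/T$. Let $E=-E$ be a nonempty $2\pi$-periodic set whose points are at least $L\delta$ apart, and put $d(\omega)=\dist(\omega,E)/\delta$. Then there is a polynomial $U$ with real coefficients such that $\lag(U-1)\subset[3MT,LMT]$ and, on the circle,
\[
|U|\le e^{-M}\text{ if }d\le8,\qquad|U-1|\le e^{-M}\text{ if }d\ge L,\qquad|U|\le e^{LM}\text{ always}.
\]
\end{lemma}
\noindent PROOF. Consider the functions $B(t)=\int\rho(\xi)e^{2\pi i\xi t}d\xi$, with $\rho$ smooth and compactly supported in $(3,\infty)$. They are dense in $C[-8,8]$. Indeed, a measure on $[-8,8]$ that annihilates them has an entire Fourier transform vanishing on a half-line, and so is zero. Fix one with $|B-1|\le1/40$ on $[-8,8]$. Replacing $B(t)$ by $(B(t)+\overline{B(-t)})/2$, we may take $\rho$ real. Fix $C_0$ such that $\rho$ is supported in $[3,C_0]$ and $|B(t)|\le C_0/(1+t^2)$.

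Put $b(\omega)=\sum_{y\in E}B((\omega-y)/\delta)$. Its $j$th Fourier coefficient is
\[
T^{-1}\rho(j/T)\sum_{y\in E\cap[0,2\pi)}e^{-ijy}.
\]
Hence $b$ is a polynomial with real coefficients and lags in $[3T,C_0T]$. In the sum defining $b$, the terms other than that of a nearest point of $E$ total at most $10C_0/L^2$. Thus for large $L$ we have $|b-1|\le1/20$ if $d\le8$, $|b|\le1/20$ if $d\ge L$, and $|b|\le C_0+1$ everywhere. Define
\[
U=\sum_{j=0}^{M-1}\binom{2M}{j}b^j(1-b)^{2M-j}=1-\sum_{j=M}^{2M}\binom{2M}{j}b^j(1-b)^{2M-j}.
\]
If $d\le 8$, the first sum has modulus at most $(4\cdot\frac{21}{20}\cdot\frac1{20})^M\le e^{-M}$. If $d\ge L$, the same bound holds for the second sum. The second sum has its lags in $[3MT,2C_0MT]$, and $|U|\le(2C_0+3)^{2M}$ everywhere. Enlarging $L$ completes the proof. \hfill$\Box$

\vspace{1em}

\noindent\textbf{PROOF of Theorem \ref{thm:neg}}

\noindent\emph{Step 1: the scales.} Let $\mu$ be an integer, taken large in terms of $L$ and $\gamma$ throughout. For $k\geq 0$ put
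\begin{gather*}
\lambda=6L\mu,\qquad\nu=\lceil16L\log(6\lambda)\rceil,\\
M_k=\mu^k,\qquad T_k=(\nu\lambda)^k,\qquad\delta_k=2\pi/T_k .
\end{gather*}
Then $T_k=M_k^\tau$, where $\tau=\log(\nu\lambda)/\log\mu\to1$ as $\mu\to\infty$. Since $\gamma<1/2$, we can fix $\theta\in(0,1)$ such that, for all large $\mu$,
\begin{equation}\label{eq:theta}
\theta(1-\tau\gamma)>\gamma.
\end{equation}

For $k\geq1$ let $\Gamma_k=\lambda\delta_k\mathbb Z=(2\pi/(\nu T_{k-1}))\mathbb Z$. Starting from $E_1=2\pi\mathbb Z$, define
\[
d_k(\omega)=\dist(\omega,E_k)/\delta_k,\qquad E_{k+1}=\{y\in\Gamma_{k+1}:7\le d_k(y)\le L+1\}.
\]
Each $E_k$ is a nonempty, symmetric, periodic subset of $\Gamma_k$. Put
\[
A_k=\{6\le d_k\le L+2\},\qquad A_k^*=\{d_k\le L+3\}.
\]
Since $(L+3)\delta_{k+1}\le\delta_k$, we have $A_{k+1}\subset A_{k+1}^*\subset A_k$. At most $2(L+1)\nu+1\le3L\nu$ points of $\Gamma_{k+1}$ lie within $(L+1)\delta_k$ of a given point. So $E_k$ has at most $(3L\nu)^{k-1}$ points in a period, and
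\[
|A_k^*|\le(3L\nu)^{k-1}\,2(L+3)/T_k\le(2\mu)^{-k}.
\]
Therefore $\Xi=1+\sum_{k\ge1}M_k\mathbf 1_{A_k^*}$ is integrable.

\vspace{0.5em}
\noindent\emph{Step 2: the function $u$.} Let $U_k$ be given by Lemma \ref{lem:factor} for $(T_k,M_k,E_k)$. Put $u_0=1$ and $u_k=U_1\cdots U_k$. On the circle $|u_k|\le e^{2LM_k}$. The degree of $u_k$ is at most $N_k:=2LM_kT_k$, and $N_k\le M_{k+1}T_{k+1}$. Moreover $\lag(u_k-u_{k-1})\subset[3M_kT_k,N_k]$. Let $S$ be the set of integers in
\[
\{0\}\cup\bigcup_{k\ge1}[3M_kT_k,N_k].
\]

Outside $A_k$ we have $|U_k|\le1+e^{-M_k}$, and $|U_j-1|\le e^{-M_j}$ for all $j>k$. Also $\prod_{j\geq1}(1+e^{-M_j})\le2$. Hence $u_k$ converges almost everywhere to a function $u$, and $|u_k|\le e^{L\Xi}$ for all $k$.

Let $O$ be an outer function with modulus $e^{-L\Xi}$. By dominated convergence, $Ou_k$ converges in $H^2$. Thus $u$ belongs to the Smirnov class, and $u_k\to u$ locally uniformly in the disc. In particular, $u$ has real coefficients, $\lag(u)\subset S$, and $u_k$ is the part of $u$ with lags at most $N_k$.

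We claim that, for $k\geq1$,
\begin{equation}\label{eq:ubound}
|u|\le2e^{2LM_{k-1}}\quad\text{on}\quad\Omega_k:=A_k^c\cup\{\omega:\dist(\omega,\Gamma_{k+1})<6\delta_{k+1}\}.
\end{equation}
It suffices to show that $\prod_{j\ge k}|U_j|\le2$ on $\Omega_k$, and on $A_k^c$ this was shown above. Now let $|\omega-y|<6\delta_{k+1}$ with $y\in\Gamma_{k+1}$. There are two cases.
\begin{itemize}
\item If $y\in E_{k+1}$, then $d_{k+1}(\omega)<6$. So $\omega\notin A_{k+1}$ and $|U_kU_{k+1}|\le e^{LM_k-M_{k+1}}\le1$ at $\omega$.
\item If $y\notin E_{k+1}$, then $d_{k+1}(\omega)\ge\lambda-6>L+2$, so again $\omega\notin A_{k+1}$. Also $d_k(y)\notin[7,L+1]$ and $|\omega-y|\le\delta_k$. So $d_k(\omega)\notin[8,L]$, and $|U_k|\le1+e^{-M_k}$ at $\omega$.
\end{itemize}
In both cases (\ref{eq:ubound}) follows.

\vspace{0.5em}
\noindent\emph{Step 3: the spectral density.} Let $\eta$ be the law of $\sum_{j\geq1}a_j\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$, and the $a_j$ are proportional to $j^{-1/\theta}$ with sum one. This law is symmetric and supported in $[-1,1]$. Its characteristic function satisfies
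\[
|\widehat\eta(t)|\le2^{-\#\{j:\,a_j|t|\ge2\}}\le2e^{-c_1|t|^\theta}
\]
for some $c_1>0$.

Let $\chi_k$ be the indicator of $\{\dist(\cdot,\Omega_k^c)>\delta_{k+1}\}$, convolved with $\eta$ scaled by $\delta_{k+1}$. Then $\chi_k$ is even, takes values in $[0,1]$, and vanishes outside $\Omega_k$. It equals one at distance more than $2\delta_{k+1}$ from $\Omega_k^c$. In particular, it equals one outside $A_k^*$ and on
\[
G_k^*=\{\omega:\dist(\omega,\Gamma_{k+1})\le3\delta_{k+1}\}.
\]
Let $\{X_t\}$ be the centred stationary Gaussian process with spectral density
\[
f=\sum_{k\ge1}e^{-6LM_{k-1}}\chi_k .
\]
This function is bounded. Taking the first $k$ with $\omega\notin A_k^*$ shows that $f\ge e^{-6L\Xi}$ almost everywhere. So Assumption \ref{ass}(i) holds. Next,
\[
|c(r)|\le2\sum_{k\ge1}\exp\big(-6LM_{k-1}-c_1(|r|/T_{k+1})^\theta\big).
\]
If $M_{k-1}\ge|r|^\gamma$, the $k$th term is at most $e^{-M_{k-1}}e^{-|r|^\gamma}$. Otherwise $T_{k+1}=T_2M_{k-1}^\tau\le T_2|r|^{\tau\gamma}$, and the term is at most $e^{-M_{k-1}}\exp(-c_1T_2^{-\theta}|r|^{\theta(1-\tau\gamma)})$. By (\ref{eq:theta}) we get $c(r)=O(e^{-|r|^\gamma})$, which is Assumption \ref{ass}(ii).

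Finally, (\ref{eq:ubound}) gives
\[
\|u\|_f^2\le4\sum_{k\ge1}e^{-2LM_{k-1}}\le1.
\]
Thus $\psi u$ is in the Smirnov class and is square integrable on the circle, so $\psi u\in H^2$. Hence $u$ is the transfer function of some $Z\in\Ho$.

\vspace{0.5em}
\noindent\emph{Step 4: a bound for polynomials with lags in $S$.} Let $Q$ be a polynomial with $\lag(Q)\subset S$, and let $Q_k$ be its part with lags at most $N_k$. We show that
\begin{equation}\label{eq:apriori}
\Upsilon:=\sup_{k\ge1}e^{-M_k/2}\|Q_k\|\le\|Q\|_f.
\end{equation}
Note that $\Upsilon$ is finite, because $Q$ is a polynomial.

Let $G_k=\{\dist(\cdot,\Gamma_{k+1})\le\delta_{k+1}\}$. Lemma \ref{lem:comb} with $n=\nu T_k$, together with the choice of $\nu$, gives
\[
\|Q_k\|\le(6\lambda)^{2LM_k/\nu+1}\|Q_k\|_{G_k}\le 6\lambda e^{M_k/8}\|Q_k\|_{G_k}\le e^{M_k/4}\|Q_k\|_{G_k}.
\]
For $j>k$, the polynomial $Q_j$ has no lags in $(M_jT_j,3M_jT_j)$, and its part below this gap is $Q_{j-1}$. Apply Lemma \ref{lem:gap} for $j=k+1,k+2,\ldots$, until $Q_j=Q$. Altogether $G_k$ is enlarged by at most $\sum_{j>k}\delta_j\le2\delta_{k+1}$, so
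\[
\|Q_k\|_{G_k}\le2\|Q\|_{G_k^*}+2\sum_{j>k}e^{-M_j}\|Q_j\|.
\]
On $G_k^*$ we have $f\ge e^{-6LM_{k-1}}$. Combining these bounds,
\[
e^{-M_k/2}\|Q_k\|\le e^{-M_k/4}\Big(2e^{3LM_{k-1}}\|Q\|_f+2\Upsilon\sum_{j>k}e^{-M_j/2}\Big)\le\frac{\|Q\|_f+\Upsilon}2 .
\]
Taking the supremum over $k$ proves (\ref{eq:apriori}).

\vspace{0.5em}
\noindent\emph{Step 5: conclusion.} Suppose that $Z\in\mathcal M(S)$. Then $u$ is a $\|\cdot\|_f$-limit of polynomials with lags in $S$. Their coefficients converge to those of $u$, by (\ref{eq:biorth}). So (\ref{eq:apriori}) gives $\|u_1\|\le e^{\mu/2}\|u\|_f\le e^{\mu/2}$.

Apply Lemma \ref{lem:gap} to $u_1$, with $(T,M)=(T_1,\mu)$ and $G=\{d_1\le1\}$. The part of $u_1$ below the gap is the constant $1$, and $|u_1|\le e^{-\mu}$ on $G'$. Hence
\[
(2/T_1)^{1/2}\le2e^{-\mu}+e^{-\mu/2}.
\]
This is false for large $\mu$, since $T_1=O(\mu\log\mu)$. Thus $Z\notin\mathcal M(S)$, and Lemma \ref{lem:reduce} supplies $Y$. Lastly, $\cov(Y,g_jZ_j)=\cov(Y,h_jX_{-j})=h_jg_j=0$ for all $j$, which gives (\ref{eq:worse}). \hfill$\Box$

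\subsection{The one-step predictor}

The construction below is independent of the previous one, and reuses only $J_{T,M}$. Its building block is a polynomial that is very large at $z=1$ and has its zeros just outside the unit circle.

\begin{lemma}\label{lem:V}
For every sufficiently large integer $s$, there is a polynomial $V$ of degree $m=s^2$, with non-negative coefficients and $V(0)=1$, such that
\begin{itemize}
\item[(a)] $e^{s/3}\le V(1)\le e^{s/2}$, and $|V(z)-1|\le14|z|$ for $|z|\le1/2$;
\item[(b)] $|V(z)|\ge s^{-15}/8$ for $|z|\le1+3s^{-18}$;
\item[(c)] $|V(tz)|\le2|V(z)|$ for $|z|=1$ and $1-10s^{-18}\le t\le1$;
\item[(d)] $|G(1)-G(0)|^2\le s^{-13}\|G\|^2$ whenever $GV$ is a polynomial of degree at most $m$.
\end{itemize}
\end{lemma}
\noindent PROOF. Put $\epsilon=s^{-15}$ and
\[
p(z)=1+\frac1s\sum_{j=1}^{s-1}\Big(1-\frac js\Big)z^j,\qquad R=p^s,\qquad\Theta(z)=\frac{z^mR(1/z)}{R(z)}.
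\]
Define $V=R\,(1+(1-\epsilon)\Theta)$. Since the Fej\'er kernel is non-negative, $\mathrm{Re}\,p\ge1-1/(2s)$ on the closed disc. On $|z|\le1+s^{-3}$ we have $|p'|\le s$. Hence on that disc $|p|\ge1-1/s$, $|R|\ge1/4$ and $|R'/R|\le2s^2$. As $\deg R<m$, the function $\Theta$ is a finite Blaschke product with $\Theta(0)=0$ and $\Theta(1)=1$. On the circle, $z\Theta'/\Theta=m-2\,\mathrm{Re}(zR'/R)$. So $\Theta'(1)\le m$, and $|\Theta'|\le5s^2$ on the closed disc.

(a) We have $V(1)=(2-\epsilon)(\frac32-\frac1{2s})^s$, which gives the first statement. For $|z|\le1/2$ we have $|p|\le1+1/s$, so $|V-1|\le2e+1\le7$. The Schwarz lemma gives the second.

(b) For $1\le|z|\le1+3s^{-18}$, integrating $R'/R$ along the radius gives
\[
|\Theta(z)|=|z|^m\,|R(1/\bar z)/R(z)|\le\exp(15s^{-16})\le1+\epsilon/2.
\]
The last bound also holds in the disc. Thus $|V|\ge|R|\,\epsilon/2\geq\epsilon/8$.

(c) On the closed disc $|V'/V|\le2s^2+5s^2/\epsilon\le6s^{17}$. So the ratio in question is at most $e^{60/s}\le2$.

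(d) Put $V^*(z)=z^mV(1/z)$ and
\[
B=\frac{V^*}{V}=\frac{\Theta+1-\epsilon}{1+(1-\epsilon)\Theta}.
\]
This is a finite Blaschke product with $B(1)=1$ and $B'(1)=\frac{\epsilon}{2-\epsilon}\Theta'(1)\le s^{-13}$. The function $G_1=(G-G(0))/z$ has the form $q/V$, where $q$ is a polynomial of degree less than $m$. On the circle $\overline BG_1=q/V^*$, which is analytic outside the disc and vanishes at infinity. Hence $G_1\perp BH^2$.

For $0<t<1$, it follows that $G_1(t)$ is the inner product of $G_1$ with $(1-B(t)B(z))/(1-tz)$. The squared norm of this kernel is $(1-B(t)^2)/(1-t^2)$, which tends to $B'(1)$ as $t\uparrow1$. Since $\|G_1\|\le\|G\|$, the Cauchy-Schwarz inequality gives (d). \hfill$\Box$

\vspace{1em}

\noindent\textbf{PROOF of Theorem \ref{thm:AR}}

\noindent\emph{Step 1: the polynomials.} Let $s_1$ be a large integer, and put $s_{k+1}=s_k^{30}$, $m_k=s_k^2$ and $n_k=s_k^{12}$. Let $V_k$ be given by Lemma \ref{lem:V} for $s=s_k$. Define $v_0=1$ and
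\[
b_k(z)=z^{n_k-m_k}\Big(\frac{1+z}2\Big)^{2m_k},\qquad v_k=v_{k-1}\,V_k(b_k).
\]
On the circle $b_k=e^{in_k\omega}\cos^{2m_k}(\omega/2)$, and $\cos^2(\omega/2)\le e^{-\omega^2/4}$ for $|\omega|\le\pi$. By (a),
\begin{equation}\label{eq:window}
|V_k(b_k)-1|\le14e^{-s_k/4}\qquad(s_k^{-1/2}\le|\omega|\le\pi).
\end{equation}

The polynomial $v_k$ has non-negative coefficients and degree $D_k\le2s_k^{14}$. Its maximum modulus on the circle is $\alpha_k=v_k(1)$, and $e^{s_k/3}\le\alpha_k\le e^{s_k}$ for $k\geq1$. The difference $v_{k+1}-v_k$ is divisible by $z^{\nu_k}$, where $\nu_k=n_{k+1}-m_{k+1}>D_k$.

Put $\rho_k=1+s_k^{-30}$. For $j\le k$ and $|z|\le\rho_k$ we have $|b_j(z)|\le\rho_j^{2n_j}\le1+3s_j^{-18}$. So (b) gives
\begin{equation}\label{eq:inv}
|1/v_k(z)|\le\prod_{j\le k}8s_j^{15}\le s_k^{16}\qquad(|z|\le\rho_k).
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 2: the process.} For $k\ge2$, put $\Delta_k=1/v_k-1/v_{k-1}$ and $t=s_{k-1}$. If $|\omega|\le s_k^{-1/2}=t^{-15}$, then $|v_{k-1}|\ge\alpha_{k-1}(1-D_{k-1}|\omega|)\ge\alpha_{k-1}/2$. At these frequencies (b) gives $|\Delta_k|\le18s_k^{15}e^{-t/3}$. At the others, (\ref{eq:window}) and (\ref{eq:inv}) give $|\Delta_k|\le14s_k^{16}e^{-s_k/4}$. Thus $|\Delta_k|\le e^{-t/4}$ on the circle. So $1/v_k$ converges uniformly on the closed disc to a function $\psi$, which has real coefficients and $\psi(0)=1$.

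By (\ref{eq:inv}) and Cauchy's estimate, the $j$th coefficient of $\Delta_k$ is also bounded by $2t^{480}\exp(-j/(2t^{900}))$. The geometric mean of the two bounds is at most
\[
2t^{240}\exp\Big(-\frac t8-\frac j{4t^{900}}\Big)\le2t^{240}e^{-t/16}\exp(-j^{1/901}/16).
\]
The coefficients of $1/v_1$ decay geometrically. Summing over $k$ therefore gives $\psi_j=O(\exp(-j^{1/901}/16))$. Let $\{X_t\}$ be the centred Gaussian process with spectral density $f=|\psi|^2$. Then $c(r)=\sum_j\psi_j\psi_{j+|r|}=O(\exp(-|r|^{1/1000}))$.

We have $\psi(1)=\lim1/\alpha_k=0$. By (b) and (\ref{eq:window}), $\psi$ has no other zero on the circle. The function $\log|V_k(b_k)|$ has mean zero, and its negative part has mean at most $s_k^{-1/2}\log(8s_k^{15})+28e^{-s_k/4}$. So $\sum_k\log|V_k(b_k)|$ converges in $L_1$ to $-\log|\psi|$, which therefore has mean zero. Hence $\psi$ is outer, $\log f$ is integrable and $\sigma^2=1$. Also, $\phi=1/\psi$ agrees with $v_k$ at all lags below $\nu_k$.

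\vspace{0.5em}
\noindent\emph{Step 3: sections.} Let $Q$ be a polynomial with $\lag(Q)\subset\lag(\phi)$. Put $F=Q\psi$, so that $\|F\|=\|Q\|_f$. For $k\geq0$, let $Q_k$ be the part of $Q$ with lags at most $D_k$, and put $F_k=Q_k/v_k$. Then $\lag(Q_k)\subset\lag(v_k)$, and $F_k$ agrees with $F$ at all lags below $\nu_k$.

Let $k\geq1$. Since $Q=\phi F$, the polynomial $Q_k$ is a section of the Taylor series of $v_kF$. So $\|Q_k\|\le\alpha_k\|F\|$. Use Parseval's identity on $|z|=\rho_k$, together with (\ref{eq:inv}). This shows that the part of $F_k$ with lags at least $\nu_k$ has norm at most
\[
\rho_k^{D_k-\nu_k}s_k^{16}e^{s_k}\|F\|\le\|F\|,
\]
because $\nu_k-D_k\ge s_k^{359}$. Therefore
\begin{equation}\label{eq:Fk}
\|F_k\|\le2\|F\|.
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 4: comparing consecutive sections.} Fix $k\ge1$, and drop the subscript $k$ from $s,m,n,V$. Every lag of $v_k$ is either a lag of $v_{k-1}$ or within $2s^4$ of one of $n,2n,\ldots,mn$. So we can write
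\[
Q_k(e^{i\omega})=\Pi(\omega,e^{in\omega}),\qquad\Pi(\omega,\zeta)=\sum_{j=0}^mq_j(\omega)\zeta^j,
\]
where the $q_j$ are trigonometric polynomials of degree at most $2s^4$ and $q_0(\omega)=Q_{k-1}(e^{i\omega})$. The function
\[
G(\zeta)=\frac{\Pi(0,\zeta)}{\alpha_{k-1}V(\zeta)}
\]
satisfies $G(0)=F_{k-1}(1)$ and $G(1)=F_k(1)$.

Let $J=J_{T,M}$ with $T=s^{10}$ and $M=s$. For fixed $\zeta$, the trigonometric polynomial $J(\omega)\Pi(\omega,\zeta)$ has degree less than $n/2$. Let $\zeta=e^{i\vartheta}$ and $\omega_l=(\vartheta+2\pi l)/n$. The Cauchy-Schwarz inequality and the discrete Parseval identity give
\[
|\Pi(0,\zeta)|^2\le n\|J\,\Pi(\cdot,\zeta)\|^2=\sum_{l=0}^{n-1}J(\omega_l)^2|Q_k(e^{i\omega_l})|^2.
\]
Divide by $\alpha_{k-1}^2|V(\zeta)|^2$, use $|Q_k|\le\alpha_{k-1}|V(b_k)||F_k|$, and average over $\vartheta$. This yields
\[
\|G\|^2\le\frac n{2\pi}\int_{-\pi}^{\pi}\Big|J(\omega)\frac{V(b_k(e^{i\omega}))}{V(e^{in\omega})}\Big|^2|F_k(e^{i\omega})|^2\,d\omega .
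\]

The first modulus in the integrand is at most $2$. For $|\omega|\le2\pi s^{-10}$ this follows from (c), since $1-\cos^{2m}(\omega/2)\le m\omega^2/4\le10s^{-18}$. Elsewhere (\ref{eq:J}), (a) and (b) bound it by $4^{-s}e^{s/2}\,8s^{15}\le2$. With (\ref{eq:Fk}) we obtain $\|G\|^2\le16s^{12}\|F\|^2$. Now (d) gives
\[
|F_k(1)-F_{k-1}(1)|\le4s_k^{-1/2}\|Q\|_f.
\]

\vspace{0.5em}
\noindent\emph{Step 5: conclusion.} We have $F_0=Q(0)$. For large $k$ we have $F_k(1)=Q(1)/\alpha_k$, which tends to zero. Summing the last bound over $k$ gives
\[
|Q(0)|\le8s_1^{-1/2}\|Q\|_f.
\]
For $Q=1-\sum_ja_jz^j$, this says that $\Ex(X_0-\sum_ja_jX_{-j})^2\ge s_1/64$. Taking $s_1\ge64\Lambda$ proves the theorem. \hfill$\Box$

\end{document}
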